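\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\mean}{mean}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hr}{H_{\mathrm{read}}}
\newcommand{\Hk}{H_{\mathrm{kept}}}

\title{LoSAC Revisited: A Short Pathwise Convergence Proof\\ for Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated optimization (FedOpt) can use stored gradients to keep heterogeneous clients on a common course. The LoSAC method of Chen et al.\ refreshes these gradients after every local step, and its main theorem bounds a weighted average of the optimality gaps over $R$ rounds by $\mathcal O(1/R)$. We prove this theorem in about one page. Two inequalities, valid for every outcome of the sampling, are added so that the local trajectories drop out. The only expectations left are two counts over the sampled indices. The proof needs no bound on gradients or variances, no convexity of the local losses and no lower bound on the number of local steps. It also gives linear convergence of the last iterate.
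\end{abstract}

\section{Introduction}

In federated optimization (FedOpt), $N$ clients minimize the average $f$ of their losses without pooling their data \cite{fedavg}. In each round, $S$ sampled clients take $T$ local steps. When their data differ, these steps pull the local models apart. LoSAC, proposed by Chen, Wang, Yao, Li, Jin and Yang \cite{losac}, counters this by storing the latest gradient of every sample and steering each local step with the average of this table.

The main theorem of that paper \cite[Theorem~3]{losac} concerns smooth, strongly convex losses whose gradient estimates have bounded variance and second moment. It states that, for large $T$ and a suitable step size $\eta$, there are positive $h$ and $\lambda'$ for which the server models $x^r$ satisfy
\begin{equation}\label{eq:goal}
\frac1{W_R}\sum_{r=0}^R w_r\,\E\{f(x^r)-f(x^*)\}\le \mathcal O\Big(\frac{N\lambda'}{2SThR}\Big),
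\qquad w_r=(1-\eta h)^{-r},\quad W_R=\sum_{r=0}^R w_r .
\end{equation}

A proof of \eqref{eq:goal} faces two difficulties. (1) \emph{The delayed gradients.} The table entries were computed at different points, and their ages are random and unbounded. (2) \emph{The biased local steps.} A client rewrites its part of the table while it moves, and its directions are not unbiased estimates of the global gradient.

We handle both by comparing everything with the gradients at the current server model. The past then enters through one number, the mean squared error of the table. The effect of the local steps is bounded by the lengths of the local paths, and the descent inequality contains a negative term that pays for these lengths. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:goal} from one lemma with three short steps. There is no recursion over local steps or update times, and no conditioning inside a round.
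\item We obtain more from weaker hypotheses. Smoothness and the Polyak--\L ojasiewicz inequality for $f$ give a linear rate for every $T\ge1$.
\item We give explicit $h$ and $\lambda'$, valid for every $R\ge1$, with the same dependence on $N$, $S$ and $T$ as the constants in \cite{losac}.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs and the ideas we borrow. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:theory} states the results. The whole proof is in Appendices~\ref{app:facts}--\ref{app:theorem}.

\medskip\noindent
\textbf{Mathematical notations:} We write $[n]=\{1,\dots,n\}$ and use the Euclidean norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. A superscript $+$ marks a value after one round, and a superscript $r$ a value after $r$ rounds.

\section{Related Work}\label{sec:related}

\subsection{Stochastic Optimization}

Gradient tables are the basis of SAG \cite{sag} and SAGA \cite{saga}, and our tools come from that literature. Hofmann et al.\ \cite{hofmann} analyze such methods through the probability that an entry is refreshed. Reddi et al.\ \cite{reddi} use a potential that adds to the loss the squared distances from the stored points to the current iterate. Driggs, Liang and Sch\"onlieb \cite{driggs} treat biased versions of SAGA through a recursion for the mean squared error. Our potential is of the same kind, and these two papers are the closest in technique. Paying for the estimator's error with a negative term kept in the descent inequality is also familiar, for example from PAGE \cite{page}.

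Bounding a gradient error by the distance travelled appears in the analysis of incremental aggregated gradients by G\"urb\"uzbalaban, Ozdaglar and Parrilo \cite{iag}. Zhu, Heath and Mitra \cite{zhu} recently gave a short proof along these lines that covers both SAG and SAGA. It uses a concentration bound on the delays, a window of past gradients and a burn-in estimate, and gives high-probability bounds for methods without local steps. Our bound is in expectation and needs none of these three devices.

\subsection{Federated Optimization}

SCAFFOLD \cite{scaffold} keeps one control variate per client. Later analyses include those of Huang, Li and Li \cite{huang} for nonconvex losses and of Dai and Yan \cite{dai} for convex losses with a strongly convex average. These control variates stay fixed during a round, so the results do not cover LoSAC. Mitra et al.\ \cite{fedtrack} prove a linear rate for a different federated method with incrementally aggregated gradients.

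The only earlier argument for \eqref{eq:goal} that we know is the one in \cite[Appendices A--C]{losac}. Table~\ref{tab:compare} compares it with ours. What we add to the tools above is the observation that a whole round, including its changes to the table, can be eliminated before any expectation is taken.

\begin{table}[ht]
\centering\small
\caption{The two arguments for the convergence of LoSAC.}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Chen et al.\ \cite{losac} & This paper\\
\midrule
Delayed gradients & recursion over update times & one mean squared error\\
Local steps & recursion over local iterations & triangle inequality\\
Inner products & six three-point estimates & one polarization identity\\
Step size & tuned to $R$, in two cases & constant\\
Bounded gradients, large $T$ & assumed & not assumed\\
Conclusion & \eqref{eq:goal} & \eqref{eq:goal} and a linear rate\\
\bottomrule
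\end{tabular}
\end{table}

\section{LoSAC Algorithm}\label{sec:alg}

Client $i$ holds $n_i$ samples, and $n=\max_i n_i$. The problem is
\[
\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i=\sum_{j=1}^{n_i}f_{i,j}.
\]
As in \cite{losac}, put $g_{i,j}=n_i\nabla f_{i,j}$. For an array $u=(u_{i,j})$ of numbers or vectors, define the weighted average
\[
\avg u=\frac1N\sum_{i=1}^N\frac1{n_i}\sum_{j=1}^{n_i}u_{i,j},
\qquad\text{so that}\quad \avg g(x)=\nabla f(x).
\]
The state of LoSAC is the server model $x$ together with the table $y=(y_{i,j})$ of delayed gradients. The initial state $(x^0,y^0)$ is arbitrary. Algorithm~\ref{alg:losac} describes one round, in which $y^{i,t}$ denotes the table with the first $t$ changes made by client $i$. All random draws are independent.

\begin{algorithm}[ht]
\caption{One round of LoSAC}\label{alg:losac}
\begin{algorithmic}[1]
\STATE \textbf{input:} state $(x,y)$, step size $\eta$, constants $a,b_1,\dots,b_N\in[0,1]$.
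\STATE Draw a uniformly random set $\cS\subseteq[N]$ of size $S$.
\FOR{each $i\in\cS$ in parallel}
\STATE Set $x_i^0=x$ and $y^{i,0}=y$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $j=j_i^t$ uniformly from $[n_i]$ and set $x_i^{t+1}=x_i^t-\eta v_i^t$, where
\begin{equation}\label{eq:dir}
v_i^t=(1-a)\avg y+a\avg y^{i,t}+b_i\big\{g_{i,j}(x_i^t)-y^{i,t}_{i,j}\big\}.
\end{equation}
\STATE Obtain $y^{i,t+1}$ from $y^{i,t}$ by writing $g_{i,j}(x_i^t)$ in entry $(i,j)$.
\ENDFOR
\ENDFOR
\STATE Set $x^+=x+\frac1N\sum_{i\in\cS}(x_i^T-x)$.
\STATE Take row $i$ of $y^+$ from $y^{i,T}$ if $i\in\cS$, and from $y$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The choice $a=b_i=1$ is the update that defines LoSAC \cite[Eq.~(10)]{losac} and is analyzed there. The pseudocode \cite[Algorithm~2]{losac} maintains the averages as running sums and has an extra factor $N/S$ at the server. Appendix~\ref{app:code} shows that this corresponds to other values of $a$ and $b_i$. Allowing these values costs nothing in the proof.
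\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

We first state the progress made in one round and the resulting convergence theorem. We then compare its constants with those of \cite{losac}.

\subsection{Convergence Result}

\begin{assumption}\label{ass}
Every $f_{i,j}$ is $L$-smooth. The function $f$ has a minimizer $x^*$, and for some $0<\mu\le nL$ and all $x$,
\begin{equation}\label{eq:pl}
\|\nabla f(x)\|^2\ge2\mu\{f(x)-f(x^*)\}.
\end{equation}
\end{assumption}

Here \eqref{eq:pl} is the Polyak--\L ojasiewicz inequality \cite{pl}. Assumption~\ref{ass} follows from the smoothness and strong convexity that \cite[Theorem~3]{losac} inherits from \cite[Lemma~2]{losac}. Indeed, if $f$ is $\mu$-strongly convex, then
\[
f(x^*)-f(x)\ge\langle\nabla f(x),x^*-x\rangle+\tfrac\mu2\|x^*-x\|^2\ge-\tfrac1{2\mu}\|\nabla f(x)\|^2,
\]
and $\mu\le nL$ because $f$ is $nL$-smooth. We do not use the bounds on variance and second moment assumed in \cite{losac}. This matters, since a global bound on the second moment is incompatible with strong convexity \cite{nguyen}.

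Define the table error and the potential of a state $(x,y)$ by
\[
H=\avg\|y_{i,j}-g_{i,j}(x)\|^2,\qquad \Psi=f(x)-f(x^*)+8\eta(n+T)H .
\]

\begin{lemma}\label{lem:round}
Let Assumption~\ref{ass} hold, and let $1\le S\le N$, $T\ge1$ and $0<\eta\le\frac1{11nL(n+T)}$. From any state, one round of Algorithm~\ref{alg:losac} gives
\[
\E\Psi^+\le\Big(1-\frac{\mu\eta ST}N\Big)\Psi .
\]
\end{lemma}

Iterating this inequality gives the main theorem.

\begin{theorem}\label{thm:main}
Under the conditions of Lemma~\ref{lem:round}, let
\[
h=\frac{\mu ST}{2N},\qquad \lambda'=\frac{2ST\,\Psi^0}{N\eta},
\]
and define $w_r$ and $W_R$ as in \eqref{eq:goal}. For every $R\ge1$, we have $\E\{f(x^R)-f(x^*)\}\le(1-\eta h)^{2R}\Psi^0$ and
\begin{equation}\label{eq:main}
\frac1{W_R}\sum_{r=0}^R w_r\,\E\{f(x^r)-f(x^*)\}\ \le\ (1-\eta h)^R\,\Psi^0\ \le\ \frac{N\lambda'}{2SThR}.
\end{equation}
\end{theorem}

If $\Psi^0=0$, any positive $\lambda'$ will do. Data heterogeneity enters only through $H^0$, which vanishes when the table is initialized at $g(x^0)$.

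\subsection{Dependence on the Parameters}

At the largest admissible step size, $\Psi^0=f(x^0)-f(x^*)+\frac{8}{11nL}H^0$ does not depend on $S$ or $T$, and
\[
\lambda'=22nL\Psi^0\,\frac{ST(n+T)}N,\qquad
\frac{N\lambda'}{2SThR}=\frac{22nL\Psi^0}{\mu}\cdot\frac N{SR}\Big(1+\frac nT\Big).
\]
In \cite{losac}, $T$ must be large enough for a client to refresh all its entries, so $T\ge n$. In that range our $h$ and $\lambda'$ scale as $ST/N$ and $ST^2/N$, as do the expressions in \cite[Appendix~B]{losac}.\footnote{Only the scaling can be compared. The $h$ given there is a positive multiple of $\frac{\mu(2D+N)}{1+\alpha}-(L+\frac\mu\alpha)(1+\beta)(D+N)$, where $D=\sum_in_i$, $\alpha,\beta>0$ and, in that paper's notation, $\mu\le L$. This is negative, because $L+\frac\mu\alpha\ge\frac{\mu(1+\alpha)}\alpha\ge\frac{4\mu}{1+\alpha}$. Theorem~\ref{thm:main} supplies the positive constants that \eqref{eq:goal} asserts.} If all $n_i=n$ and each $f_{i,j}$ is $\mu_0$-strongly convex, we may take $\mu=n\mu_0$, and $nL/\mu$ is the usual condition number $L/\mu_0$.

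\begin{remark}
The introduction of \cite{losac} abbreviates \eqref{eq:goal} as $\mathcal O(1/RT)$. For each fixed $T$ and any $C>0$, the geometric bound in \eqref{eq:main} is below $C/(RT)$ for all large $R$. However, no single $C$ works for all $R$ and $T$, so $\lambda'/h$ must depend on $T$. To see this, take $N=2$, $S=n=1$, $f_1(x)=x^2/2$, $f_2(x)=(x-2)^2/2$, $x^0=0$ and $y^0=0$. With probability $2^{-R}$, only client $1$ is drawn in the first $R$ rounds. The model then stays at $0$, where the gap is $1/2$. Hence the left side of \eqref{eq:main} is at least $2^{-R-1}$ for every $T$ and $\eta$.
\end{remark}

\section{Conclusion}

The convergence theorem of LoSAC follows from one inequality for the loss and one for the table. Their weighted sum does not involve the local trajectories, so neither the bias of the local steps nor the ages of the stored gradients need to be analyzed. The argument removes the moment bounds and the restriction on $T$, and improves the rate to a linear one. We do not claim that the step size or the contraction factor is optimal.

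\appendix

\section{Useful Inequalities}\label{app:facts}

Besides the triangle and Cauchy--Schwarz inequalities, we use two textbook facts. For an $\ell$-smooth $f$ and any $s>0$,
\begin{align}
f(x')&\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac\ell2\|x'-x\|^2,\label{eq:smooth}\\
\|u+u'\|^2&\le(1+s)\|u\|^2+(1+1/s)\|u'\|^2.\label{eq:young}
\end{align}

\section{Proof of Lemma~\ref{lem:round}}\label{app:lemma}

\begin{proof}
Every $g_{i,j}$, and hence $\nabla f$, is Lipschitz with constant $\ell=nL$. Put
\[
\gamma=\frac{\eta ST}N,\qquad q=\frac SN\cdot\frac T{n+T}<1,\qquad \varepsilon=\ell\eta(n+T)\le\frac1{11}.
\]
Then $\ell\eta T\le\varepsilon$, $\ell\gamma=q\varepsilon$ and $\Psi=f(x)-f(x^*)+\frac{8\gamma}qH$. Let $e_{i,j}=\|y_{i,j}-g_{i,j}(x)\|$ be the errors at the start of the round, which are not random. Write $\mean$ for the arithmetic mean over the $ST$ local steps $(i,t)$, and define
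\[
V=\mean\|v_i^t\|^2,\qquad \Hr=\mean e_{i,j_i^t}^2,\qquad
\Hk=\avg\big(e_{i,j}^2\,\mathbf 1\{(i,j)\text{ is not drawn}\}\big).
\]
Let $\rho_i=\ell\eta\sum_t\|v_i^t\|$, which is $\ell$ times the length of client $i$'s path. Since $x^+-x=-\gamma\mean v_i^t$, the Lipschitz property and Cauchy--Schwarz give
\begin{equation}\label{eq:path}
\|g_{i,j}(x_i^t)-g_{i,j}(x)\|\le\rho_i,\qquad
\frac1S\sum_{i\in\cS}\rho_i^2\le(\ell\eta T)^2V,\qquad
\|x^+-x\|^2\le\gamma^2V .
\end{equation}

\emph{Step 1: the loss.} Each entry of $y^{i,t}$ is either unchanged or was written by client $i$. So its distance from the corresponding entry of $g(x)$ is at most its starting error plus $\rho_i$. As $\avg e\le\sqrt H$, both averages in \eqref{eq:dir} lie within $\sqrt H+\rho_i$ of $\nabla f(x)$. The last term of \eqref{eq:dir} has norm at most $e_{i,j_i^t}+2\rho_i$. Therefore
\[
\mean\|v_i^t-\nabla f(x)\|^2\le\mean\big(\sqrt H+e_{i,j_i^t}+3\rho_i\big)^2\le3H+3\Hr+27\varepsilon^2V .
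\]
Apply \eqref{eq:smooth} with $x'=x^+$, and use $-2\langle u,v\rangle=\|v-u\|^2-\|u\|^2-\|v\|^2$ with $u=\nabla f(x)$ and each $v=v_i^t$. Since $\ell\gamma\le\varepsilon$, this gives
\begin{equation}\label{eq:loss}
f(x^+)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2+\frac{3\gamma}2(H+\Hr)-\frac\gamma2(1-\varepsilon-27\varepsilon^2)V .
\end{equation}

\emph{Step 2: the table.} Measured against $g(x)$, entry $(i,j)$ of $y^+$ has error at most $\rho_i$ if it was drawn, and error $e_{i,j}$ otherwise. By \eqref{eq:path} and $\frac SN(\ell\eta T)^2=\ell\gamma\cdot\ell\eta T\le q\varepsilon^2$,
\[
\avg\|y^+_{i,j}-g_{i,j}(x)\|^2\le\Hk+\frac1N\sum_{i\in\cS}\rho_i^2\le\Hk+q\varepsilon^2V .
\]
Also $\|g_{i,j}(x)-g_{i,j}(x^+)\|^2\le\ell^2\gamma^2V=q^2\varepsilon^2V$. So \eqref{eq:young} with $s=q/2$ gives
\begin{equation}\label{eq:table}
H^+\le\Big(1+\frac q2\Big)(\Hk+q\varepsilon^2V)+\Big(1+\frac2q\Big)q^2\varepsilon^2V
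\le\Big(1+\frac q2\Big)\Hk+5q\varepsilon^2V .
\end{equation}

\emph{Step 3: the sum.} Add $8\gamma/q$ times \eqref{eq:table} to \eqref{eq:loss}. The coefficient of $V$ is $-\frac\gamma2(1-\varepsilon-107\varepsilon^2)$, which is negative for $\varepsilon\le1/11$. Dropping this term and using \eqref{eq:pl}, we obtain for every outcome of the draws
\[
\Psi^+\le(1-\mu\gamma)\{f(x)-f(x^*)\}+\frac{3\gamma}2(H+\Hr)+\frac{8\gamma}q\Big(1+\frac q2\Big)\Hk .
\]
Each client is drawn with probability $S/N$ and each $j_i^t$ is uniform, so $\E\Hr=H$. Entry $(i,j)$ is drawn with probability $\frac SN\{1-(1-1/n_i)^T\}$. This is at least $q$, because $(1-1/n_i)^T\le e^{-T/n}\le n/(n+T)$. Hence $\E\Hk\le(1-q)H$. With $(1+q/2)(1-q)\le1-q/2$, the total coefficient of $H$ is at most $3\gamma+8\gamma/q-4\gamma$, that is,
\[
\E\Psi^+\le(1-\mu\gamma)\{f(x)-f(x^*)\}+\Big(1-\frac q8\Big)\frac{8\gamma}qH .
\]
Since $\mu\gamma\le\ell\gamma=q\varepsilon\le q/8$, the right side is at most $(1-\mu\gamma)\Psi$.
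\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
Let $\omega=1-\eta h\in(0,1)$. The factor in Lemma~\ref{lem:round} is $1-2\eta h\le\omega^2$, so $\E\{f(x^r)-f(x^*)\}\le\E\Psi^r\le\omega^{2r}\Psi^0$ for all $r$. Since
\[
\sum_{r=0}^Rw_r\omega^{2r}=\sum_{r=0}^R\omega^r=\omega^RW_R ,
\]
the weighted average is at most
\[
\omega^R\Psi^0\le e^{-\eta hR}\Psi^0\le\frac{\Psi^0}{\eta hR}=\frac{N\lambda'}{2SThR}.\qedhere
\]
\end{proof}

\section{LoSAC with Running Sums}\label{app:code}

This appendix is not needed for the proof. It checks that Theorem~\ref{thm:main} also applies to the pseudocode \cite[Algorithm~2]{losac}. There the server keeps a vector $\phi$, and each sampled client starts from $\phi_i=\phi$. With $\delta=g_{i,j}(x_i)-y_{i,j}$ computed at the start of a local step, the updates have the form
\[
x_i\leftarrow x_i-\eta_0\Big(\frac{\phi_i}N+s_i\delta\Big),\qquad
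\phi_i\leftarrow\phi_i+\frac m{n_i}\delta,\qquad
\phi^+=\phi+\frac NS\sum_{i\in\cS}(\phi_i-\phi).
\]
Three normalizations occur in \cite{losac}:
\begin{itemize}
\item[(i)] the increments of its Eq.~(12) give $m=s_i=1$;
\item[(ii)] using the unscaled gradients $\nabla f_{i,j}$, as in its Fig.~1, gives $m=1$ and $s_i=1/n_i$;
\item[(iii)] its Eq.~(11) read verbatim, with all $n_i=n$ as in its experiments, gives $m=n$ and $s_i=1$.
\end{itemize}
Let $\theta=mN/S\ge1$. A round changes $\phi/N$ by $\theta(\avg y^+-\avg y)$, so $\xi=\phi/(\theta N)-\avg y$ never changes. Suppose $\xi=0$, as when $\phi$ and $y$ start at zero. Then at local step $t$,
\[
\phi_i/N=\theta\avg y+m(\avg y^{i,t}-\avg y).
\]
This is Algorithm~\ref{alg:losac} with $\eta=\theta\eta_0$, $a=S/N$ and $b_i=s_i/\theta$. Thus \eqref{eq:main} holds with $(\eta_0,\theta h,\theta\lambda')$ in place of $(\eta,h,\lambda')$.

\medskip\noindent
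\textbf{Discussion:} Neither $\xi=0$ nor the equal sizes in (iii) can be dropped. If $\xi\ne0$, adding $\xi$ to every $g_{i,j}$ and $y_{i,j}$ shows that the run is Algorithm~\ref{alg:losac} for $f+\langle\xi,\cdot\rangle$. If Eq.~(11) is read verbatim with unequal $n_i$, the run is case (ii) for the losses $n_if_{i,j}$. For strongly convex losses and small steps, Theorem~\ref{thm:main} then gives convergence to the minimizer of the modified objective, which in general is not $x^*$.

\end{document}
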